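# The Price of State-Invariant Switching in Hybrid LQG Systems and Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid linear quadratic Gaussian (LQG) mean field games have been studied under matrix conditions designed to make the optimal switching times deterministic, or state-invariant. This paper determines how much deterministic switching can lose when no such condition holds. Horizons are finite and initial states are centred Gaussian. When the modes differ only in their actuators, and switching is unrestricted and costless, the worst-case ratio of the best state-invariant cost to the optimal cost is found exactly in every dimension. For $M$ modes, its maximum over all dimensions is the expected largest of $M$ independent squared standard normal variables. This equals $1+2/\pi$ for two modes and grows like $2\log M$. For general hybrid LQG systems with jumps and stopping, restricted to $L$ admissible schedules, the worst-case ratio lies between $6L^2/\pi^2$ and $6L^2/\pi$. Finally, major-minor games with actuator switching and uniformly solvable consistency equations are shown to have, for large populations, $\epsilon$-Nash equilibria within the state-invariant class. The same Gaussian constant sharply limits the gain from any other deviation.

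## 1 Introduction

Mean Field Game (MFG) theory [1,2] constructs approximate equilibria of large games from single-agent control problems. In LQG games with a major agent [3], these problems reduce to Riccati equations. The reduction generally fails if agents can also switch dynamics or stop, because the best time to do so depends on the state.

Firoozi, Pakniyat and Caines [4], building on [5], retain the Riccati structure by working with systems whose switching times are state-invariant. They require a symmetric matrix, the difference of the Hamiltonians across a switching, to pass from negative definite to positive definite through zero. In dimension $n$ this imposes $n(n+1)/2$ equations on one switching time, so the class is very special. Deterministic schedules can, however, be used in any system. This raises the question studied here: *by what factor can state-dependent switching outperform the best state-invariant schedule?* We call this factor the price of state invariance.

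Work on actuator scheduling [6,7], surveyed in [8], compares a computed schedule with the best deterministic schedule or with full actuation. For switched quadratic problems, [9] approximates the optimal policy numerically, and [10] improves given bounds on the optimal cost. Åström and Bernhardsson [11] compare event-based with periodic sampling for first-order systems. We know of no earlier determination of the worst-case price for switched LQG systems. For $M$ alternative actuators, equal time sharing gives the elementary bound $M$.

The contributions are as follows. All of them assume a finite horizon and centred Gaussian initial states.

- For unrestricted, costless switching among any family of actuator sets, the worst-case price in each dimension equals a static Gaussian constant (Theorem 1). For $M$ modes this replaces the bound $M$ by a sharp constant asymptotic to $2\log M$.
- For the same systems, a necessary and sufficient condition is given for state invariance to cost nothing.
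- For arbitrary mode dependence, jumps and stopping, with $L$ admissible schedules, the worst-case price is of order $L^2$ (Theorem 3). The constant is determined up to a factor $\pi$.
- For major-minor games with actuator switching, the matrix condition of [4] is replaced by a trace condition. This can be met in relaxed form whenever the consistency equations are uniformly solvable. It yields approximate equilibria with a sharp guarantee against state-dependent deviations (Theorem 4).

Several ingredients come from elsewhere. Relaxation and fast switching are standard; see [12] for the dual sensor problem. Lower bounds from multipliers that are linear in the noise are the dual decision rules of [13]. Logarithmic factors arising from maxima of random quadratic forms appear in [14]. The proof of Theorem 3 combines a comparison argument in the manner of Hajek [15] with the small-ball method for minima of random variables [16]. Its lower-bound example realizes the cosine covariance studied by Kunisky [17].

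Section 2 treats single-agent systems. Section 3 formulates the game, and Section 4 gives its consistency equations and equilibria. Section 5 contains examples and Section 6 concludes. Proofs are in the appendices.

## 2 The Price of State Invariance for Single-Agent Hybrid LQG Systems

### 2.1 Problem Description

Let $w$ be a standard vector Wiener process for a filtration $(\mathcal F_t)$ satisfying the usual conditions. The filtration may be larger than that of $w$. In mode $q$, taken from a finite set $\mathcal Q$, the state satisfies
$$dx=(A_qx+B_qu)\,dt+D_q\,dw .\tag{1}$$
At a switching time $t_k\in(0,T)$ it jumps to $x(t_k)=\Psi x(t_k-)$. The realized cost is
$$\Gamma=\int_0^T\big(\|x\|_{P_q}^2+\|u\|_{R_q}^2\big)dt+\sum_k\|x(t_k-)\|_C^2+\|x(T)\|_{\bar P_q}^2 .\tag{2}$$
The matrices $\Psi$ and $C$ may depend on the transition and its time, and dimensions may depend on the mode. Stopping is a switching to a mode with zero dynamics and zero state weights.

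**Assumption 1.** All coefficients are deterministic, bounded and measurable in time. The weights $P_q,\bar P_q,C$ are positive semidefinite, and $R_q$ is uniformly positive definite. The initial state is $\mathcal F_0$-measurable and has law $N(0,\Sigma)$.

A *policy* consists of an adapted right-continuous mode process $q(\cdot)$ with finitely many switchings, and a progressively measurable input with $\mathbb E\int_0^T|u|^2dt<\infty$. Its cost is $J=\mathbb E\Gamma$. A deterministic mode process is a *schedule*. A policy is *state-invariant* if its mode process is a schedule; its input may still use feedback.

Let $J^*$ be the infimum of $J$ over all policies, and $J^{\rm si}$ the infimum over state-invariant ones. The *price of state invariance* is $J^{\rm si}/J^*$, with $0/0=1$. The symbols $g,g_1,g_2,\dots$ denote independent standard normal variables or vectors.

### 2.2 Actuator Switching

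Suppose there are $m$ actuators with input matrices $B^\ell$ and weights $R^\ell$. A mode is a set $q\subseteq\{1,\dots,m\}$ of active actuators, and each actuator belongs to some mode. Put
$$S_q=B_qR_q^{-1}B_q^\top=\sum_{\ell\in q}B^\ell(R^\ell)^{-1}(B^\ell)^\top .$$
Any $M$ pairs $(B_q,R_q)$ are covered by letting $\mathcal Q$ consist of $M$ singletons.

**Assumption 2.** The matrices $A,D,P,\bar P$ do not depend on the mode, $\Psi=I$, and $C=0$. The initial mode and the number, order and times of the switchings are unrestricted.

For state dimension $n$, define
$$\kappa_n(\mathcal Q)=\max\Big\{\mathbb E\max_{q\in\mathcal Q}\sum_{\ell\in q}\langle v_\ell,g\rangle^2:\ v_\ell\in\mathbb R^n,\ \ \max_{q\in\mathcal Q}\sum_{\ell\in q}|v_\ell|^2\le1\Big\}.\tag{3}$$
The expectation depends only on the Gram matrix of the $v_\ell$. Hence $\kappa_n(\mathcal Q)\ge1$ is nondecreasing in $n$ and takes a constant value $\kappa(\mathcal Q)$ for $n\ge m$.

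A *relaxed schedule* is a measurable map $\alpha$ from $[0,T]$ to the probability vectors on $\mathcal Q$. With $S_\alpha=\sum_q\alpha_qS_q$, let
$$-\dot\Pi=A^\top\Pi+\Pi A-\Pi S_\alpha\Pi+P,\qquad \Pi(T)=\bar P,\tag{4}$$
$$dy=(A-S_\alpha\Pi)y\,dt+D\,dw,\qquad y(0)=x(0).\tag{5}$$
The adjoint process $\lambda=\Pi y$ is centred Gaussian. Denote its covariance by $\Lambda(t)$, and set
$$j(\alpha)=\operatorname{tr}(\Pi(0)\Sigma)+\int_0^T\operatorname{tr}(D^\top\Pi D)\,dt,\qquad 
\eta(\alpha)=\int_0^T\max_q\operatorname{tr}\big((S_q-S_\alpha)\Lambda\big)\,dt\ge0 .\tag{6}$$

**Theorem 1 (Exact Price for Actuator Switching).** *Let Assumptions 1 and 2 hold.*

*(i) One has*
$$J^{\rm si}\le\kappa_n(\mathcal Q)\,J^*.\tag{7}$$
*Moreover, if every $R^\ell$ is divided by $\kappa_n(\mathcal Q)$, the resulting state-invariant value is at most the original $J^*$.*

*(ii) For every $n$ and $\mathcal Q$, the supremum of the price over $n$-dimensional systems is $\kappa_n(\mathcal Q)$. The supremum over time-invariant systems of all dimensions is $\kappa(\mathcal Q)$.*

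*(iii) One has $J^{\rm si}=\min_\alpha j(\alpha)$, and $\alpha$ is a minimizer if and only if $\eta(\alpha)=0$. Given any minimizer, $J^{\rm si}=J^*$ holds if and only if*
$$\Lambda(S_\alpha-S_q)\Lambda\succeq0\quad\text{for all }q\text{ and almost all }t.\tag{8}$$

*Proof.* See Appendices A and B.

Under Assumption 2, the Hamiltonian difference of [4] for a switching from $q$ to $q'$ is $\Pi(S_{q'}-S_q)\Pi$. The condition $\eta=0$ involves only the trace of this matrix against the covariance of $y$, and it can always be met.

To evaluate (3), define
$$\mu_M=\mathbb E\max_{\ell\le M}g_\ell^2,\qquad \chi(\rho)=\mathbb E\big[g^2\,\big|\,|g|>z_\rho\big],\quad\text{where }\mathbb P(|g|>z_\rho)=\rho .$$

**Corollary 2 (Worst-Case Prices).** *Under Assumptions 1 and 2, the worst-case price over all dimensions is as follows.*

*(a) For $M$ alternative actuators it is $\mu_M$. Here $\mu_2=1+2/\pi$, and $\mu_M\sim2\log M$.*

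*(b) For $N$ controllers of one system with a common cost, each choosing one of its own $M$ actuators, it is again $\mu_M$, although there are $M^N$ modes.*

*(c) If any $s$ of $m$ actuators may be active, it is at most $\chi(s/m)$. It tends to $\chi(\rho)$ as $m\to\infty$ with $s/m\to\rho\in(0,1)$.*

*Proof.* See Appendix B.

Thus with two modes the best deterministic schedule costs less than 64% more than the optimum. Increasing the actuator gains by 28% removes the loss.

### 2.3 General Switching and Stopping

We now drop Assumption 2. Fix a menu $\mathcal M$ of $L$ schedules with a common initial mode, and admit only policies with $q(\cdot)\in\mathcal M$ almost surely. An example is an agent that switches or stops once, as in [4], on one of $L$ permitted dates. Let $j_\sigma$ be the optimal cost under $\sigma\in\mathcal M$, so that $J^{\rm si}=\min_\sigma j_\sigma$.

**Theorem 3 (Price for a Finite Menu).** *Under Assumption 1, if all $j_\sigma$ are positive, then*
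$$J^*\ge\frac\pi6\Big(\sum_{\sigma\in\mathcal M}j_\sigma^{-1/2}\Big)^{-2}.\tag{9}$$
*In all cases the price is at most $6L^2/\pi$. For each $L\ge2$ there is a two-dimensional time-invariant stopping problem whose price is at least $6L^2/\pi^2$.*

*Proof.* See Appendix C.

## 3 Major-Minor LQG Games with Actuator Switching

### 3.1 Dynamics and Costs: Finite Population

There is one major agent, indexed by $0$, and one population of $N$ minor agents. Each agent switches without restriction or charge among at most $M$ modes. With $x^{(N)}=N^{-1}\sum_{i=1}^Nx_i$, the dynamics are
$$dx_0=(A_0x_0+B_{0,q_0}u_0+F_0x^{(N)})\,dt+D_0\,dw_0,$$
$$dx_i=(A_1x_i+B_{1,q_i}u_i+Gx_0+F_1x^{(N)})\,dt+D_1\,dw_i,\qquad 1\le i\le N.$$
The costs are
$$J_0^N=\mathbb E\Big[\|x_0(T)\|^2_{\bar P_0}+\int_0^T\big(\|x_0-H_0x^{(N)}\|^2_{P_0}+\|u_0\|^2_{R_{0,q_0}}\big)dt\Big],$$
$$J_i^N=\mathbb E\Big[\|x_i(T)\|^2_{\bar P_1}+\int_0^T\big(\|x_i-H_1x_0-H_2x^{(N)}\|^2_{P_1}+\|u_i\|^2_{R_{1,q_i}}\big)dt\Big].$$

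**Assumption 3.** The coefficients satisfy the conditions of Assumption 1. The initial states are centred Gaussian, and those of the minor agents are identically distributed. All initial states and Wiener processes are independent. None of these data depend on $N$.

### 3.2 Admissible Deviations

A deviating agent may use any policy adapted to the filtration of all initial states and noises, while the others keep their feedback laws. This includes nonlinear feedback on all agents' states, whenever it generates a policy in the sense of Section 2.1.

## 4 Hybrid Mean Field Game Approach

### 4.1 Extended Systems: Infinite Population

As in [3,4], the mean field is generated by
$$d\bar x=(\bar A\bar x+\bar Gx_0)\,dt,\qquad\bar x(0)=0,\tag{10}$$
and the extended states are $z_0=(x_0,\bar x)$ and $z_i=(x_i,x_0,\bar x)$. Below, $k=0$ refers to the major agent and $k=1$ to a minor agent.

Let $S_{k,q}=B_{k,q}R_{k,q}^{-1}B_{k,q}^\top$. The matrices $\mathbb B_{k,q}$, $\mathbb S_{k,q}$, $\bar{\mathbb P}_k$ and $\mathbb D_0$ have leading blocks $B_{k,q}$, $S_{k,q}$, $\bar P_k$ and $D_0$, respectively, and are zero elsewhere. For a pair $\alpha=(\alpha_0,\alpha_1)$ of relaxed schedules, set
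$$\mathbb A_0=\begin{bmatrix}A_0&F_0\\ \bar G&\bar A\end{bmatrix},\qquad 
\mathbb A_1=\begin{bmatrix}A_1&[\,G\ \ F_1]\\0&\mathbb A_0-\mathbb S_{0,\alpha_0}\Pi_0\end{bmatrix},\qquad 
\mathbb D_1=\begin{bmatrix}D_1&0\\0&\mathbb D_0\end{bmatrix},$$
$$\mathbb P_0=[I,-H_0]^\top P_0[I,-H_0],\qquad \mathbb P_1=[I,-H_1,-H_2]^\top P_1[I,-H_1,-H_2].$$

### 4.2 Consistency Equations and Approximate Equilibrium

Write $[\Pi_{11},\Pi_{12},\Pi_{13}]$ for the first block row of $\Pi_1$. The consistency equations are
$$\begin{aligned}
-\dot\Pi_k&=\mathbb A_k^\top\Pi_k+\Pi_k\mathbb A_k-\Pi_k\mathbb S_{k,\alpha_k}\Pi_k+\mathbb P_k,\qquad\Pi_k(T)=\bar{\mathbb P}_k,\quad k=0,1,\\
\bar A&=A_1+F_1-S_{1,\alpha_1}(\Pi_{11}+\Pi_{13}),\qquad \bar G=G-S_{1,\alpha_1}\Pi_{12}.
\end{aligned}\tag{11}$$

**Assumption 4.** For every $\alpha$, (11) has a solution on $[0,T]$, and these solutions are uniformly bounded.

This is a uniform version of the solvability assumption in [4]. It holds for small $T$, since (11) is a polynomial differential equation with bounded coefficients. It also holds for every $T$ when $F_1=G=H_1=H_2=0$, since (11) then reduces to two successive standard Riccati equations.

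With $\mathbb A_k$ held at the value determined by $\alpha$, each extended system satisfies Assumptions 1 and 2. Let $\Lambda_k$, $j_k(\alpha)$ and $\eta_k(\alpha)$ be its quantities from Section 2.2, evaluated at $\alpha_k$. The switching condition of the game is
$$\eta_0(\alpha)=\eta_1(\alpha)=0.\tag{12}$$

**Theorem 4 (State-Invariant Approximate Equilibria).** *Under Assumptions 3 and 4, equations (11)–(12) have a solution in relaxed schedules. For every $\epsilon>0$ there are schedules $\sigma=(\sigma_0,\sigma_1)$ and a number $N(\epsilon)$ with the following property. Let each agent $i$ of class $k$ use*
$$q_i=\sigma_k,\qquad u_i=-R_{k,\sigma_k}^{-1}\mathbb B_{k,\sigma_k}^\top\Pi_kz_i,\tag{13}$$
*where (11) is solved at $\sigma$ and $\bar x$ is computed from (10). Denote its cost by $J_i^{N,\circ}$. Then, for $N\ge N(\epsilon)$ and $0\le i\le N$:*

*(a) every unilateral state-invariant deviation satisfies $J_i^{N,\circ}\le J_i^N+\epsilon$;*

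*(b) every unilateral deviation satisfies $J_i^{N,\circ}\le\mu_MJ_i^N+\epsilon$.*

*For any constant smaller than $\mu_M$, there is such a game in which, for small $\epsilon$, no state-invariant profile satisfies (b) with that constant.*

*Proof.* See Appendix D.

## 5 Examples

**Example 1 (An oscillator with two actuators).** Let
$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B_q=\sqrt{b/\pi}\,e_q,\quad R_q=1,\quad q=1,2,$$
with $D=P=0$, $\bar P=\Sigma=I$ and $T=2\pi$. The Gramian $W$ of every schedule has trace $2b$, and its optimal cost is $\operatorname{tr}(I+W)^{-1}$. Never switching gives $W=bI$, so $J^{\rm si}=2/(1+b)$.

The second claim of Theorem 1(i) gives $J^*\ge2/(1+\mu_2b)$. To attain this value, put $\zeta(t)=e^{At}x(0)$, select the coordinate $q$ with the larger $|\zeta_q|$, and apply $u=-\sqrt{b/\pi}\,\zeta_q/(1+\mu_2b)$. On $[-\pi/4,\pi/4]$, the means of $\cos^2$ and $\cos\cdot\sin$ are $\mu_2/2$ and $0$. It follows that $x(T)=x(0)/(1+\mu_2b)$ and $\Gamma=|x(0)|^2/(1+\mu_2b)$. The price is therefore exactly
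$$\frac{1+(1+2/\pi)b}{1+b}.$$

The next examples show that, with two freely switched modes, no finite bound survives if any one of $A$, $P$, $D$ may also depend on the mode.

**Example 2 (Switched drift).** Switch between the oscillator drift and $A=0$. Take $B=D=P=0$, $\Sigma=I$, $T>\pi$ and terminal cost $x_1(T)^2$. Every schedule costs $1$. Freezing the state when $x_1=0$ costs $0$.

**Example 3 (Switched state weight).** The state consists of constant coordinates $g_1,\dots,g_K$ and integrators $y_1,\dots,y_K$ starting at zero. The integrators are actuated during $[0,1]$ only, with input weight $1/K$. On $[k,k+1]$, for $1\le k\le K$, the two modes charge $K(y_k\mp g_k)^2$. The terminal cost is $(\sum y_k)^2$.

If a schedule has mean sign $c_k$ on $[k,k+1]$, its cost is at least
$$K\sum_k(1-c_k^2)+\mathbb E\min_y\Big[K\sum_k(y_k-c_kg_k)^2+\Big(\sum_ky_k\Big)^2\Big]=K\sum_k(1-c_k^2)+\tfrac12\sum_kc_k^2\ge\tfrac K2 .$$
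A state-dependent policy can steer to $y_k=\pm g_k$ and select the matching modes. Choosing each term to oppose the preceding partial sum gives $|\sum y_k|\le\max_k|g_k|$. Hence $J^*\le\mu_K+1$, and the price is unbounded in $K$.

**Example 4 (Switched diffusion).** Use the time-invariant construction of Appendix B with $p=1$ and a single actuator that is on or off. Add a coordinate that starts at zero, has terminal weight one, and receives noise of variance rate $nc$ while the actuator is on. A schedule with on-time $\tau$ has
$$J/n\ge(1+b\tau)^{-1}+c\tau\ge2\sqrt{c/b}-c/b.$$
Now use the policy of that construction with $\Phi(\zeta)=\zeta\mathbf 1\{|\zeta|>z_\rho\}$ and $\kappa=\rho\chi(\rho)$. As $n\to\infty$, it gives $J/n\to(b\rho\chi(\rho))^{-1}+c\rho$. Take $c=(b\rho^2\chi(\rho))^{-1}$ and let $b\to\infty$. The ratio of the two bounds tends to $\sqrt{\chi(\rho)}$, which is unbounded as $\rho\to0$.

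## 6 Conclusions

State-invariant switching has a dimension-free guarantee well beyond the class in which it is optimal. For free actuator switching the guarantee is exact and extends to major-minor games under Assumption 4. For general switching and stopping on a finite menu, it deteriorates quadratically with the number of schedules.

The factor $\pi$ between the bounds in Theorem 3 is left open. Theorem 4 does not cover stopping subpopulations or switching charges, because its proof relies on fast switching.

## Appendix A. Proof of Theorem 1(i) and (iii)

Write $\kappa=\kappa_n(\mathcal Q)$.

**Lemma A.1.** *If $\lambda\sim N(0,\Lambda)$ in $\mathbb R^n$, then $\mathbb E\max_q\lambda^\top S_q\lambda\le\kappa\max_q\operatorname{tr}(S_q\Lambda)$.*

*Proof.* Put $V_\ell=\Lambda^{1/2}B^\ell(R^\ell)^{-1}(B^\ell)^\top\Lambda^{1/2}$. Independently of $g$, choose an eigenvector $v_\ell$ of $V_\ell$ with probability proportional to its eigenvalue, and scale it so that $|v_\ell|^2=\operatorname{tr}V_\ell$. Take $v_\ell=0$ if $V_\ell=0$. Then $\mathbb Ev_\ell v_\ell^\top=V_\ell$, so Jensen's inequality gives
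$$\mathbb E\max_q\sum_{\ell\in q}g^\top V_\ell g\le\mathbb E\max_q\sum_{\ell\in q}\langle v_\ell,g\rangle^2 .$$
Every realization satisfies $\sum_{\ell\in q}|v_\ell|^2=\operatorname{tr}(S_q\Lambda)$. Condition on the $v_\ell$ and apply (3). ∎

**Lemma A.2.** *For every relaxed schedule $\alpha$ and every policy, $j(\alpha)-\eta(\alpha)\le\kappa J$. For a state-invariant policy, $j(\alpha)-\eta(\alpha)\le J$.*

*Proof.* Equations (4)–(5) give
$$d\lambda=-(A^\top\lambda+Py)\,dt+\Pi D\,dw .\tag{A.1}$$
Let $x$ be the state under the policy, and apply Itô's formula to $\lambda^\top x$. The stochastic integrals have square-integrable integrands, so
$$j=\mathbb E\Big[y(T)^\top\bar Px(T)+\int_0^T\big(y^\top Px-\lambda^\top B_{q(t)}u\big)dt\Big].$$
The same calculation for $\lambda^\top y$ gives $j=j_x+j_u$, where
$$j_x=\mathbb E\Big[\|y(T)\|_{\bar P}^2+\int_0^T\|y\|_P^2\,dt\Big],\qquad j_u=\int_0^T\operatorname{tr}(S_\alpha\Lambda)\,dt.$$
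Since $|\lambda^\top B_qu|\le\|\lambda\|_{S_q}\|u\|_{R_q}$, the Cauchy–Schwarz inequality yields
$$j^2\le J\cdot\Big(j_x+\mathbb E\int_0^T\lambda^\top S_{q(t)}\lambda\,dt\Big).\tag{A.2}$$
The process $\lambda$ is Gaussian whatever the policy. By Lemma A.1, the last factor is at most $j_x+\kappa(j_u+\eta)\le\kappa(j+\eta)$. If $q(\cdot)$ is deterministic, it is at most $j+\eta$. Both claims follow from $j^2\ge(j-\eta)(j+\eta)$. ∎

**Step 1 (Relaxation).** The relaxed schedules form a convex, compact, metrizable set in the weak* topology of $L^\infty$. Schedules are dense in it: divide each cell of a fine grid among the modes in proportion to the integrals of $\alpha_q$ over that cell.

The solution of (4) lies between $0$ and the solution with $S_\alpha=0$. The solutions are therefore uniformly bounded and equi-Lipschitz. If $\alpha^\nu\to\alpha$, every uniform limit of the corresponding solutions satisfies the integral form of (4) at $\alpha$, because that equation is affine in $\alpha$. By uniqueness, $\Pi$ depends continuously on $\alpha$ in the uniform norm. The same argument applies to the covariance of $y$.

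Thus $j$ is continuous. For a schedule it is the classical optimal LQG cost, so $J^{\rm si}=\min_\alpha j(\alpha)$.

**Step 2 (The trace condition).** Let $\Pi'$ be the derivative of $\Pi$ in a direction $\beta-\alpha$, and put $A_c=A-S_\alpha\Pi$. Then
$$-\dot\Pi'=A_c^\top\Pi'+\Pi'A_c-\Pi(S_\beta-S_\alpha)\Pi,\qquad\Pi'(T)=0.$$
Itô's formula for $y^\top\Pi'y$ shows that the corresponding derivative of $j$ is $-\int_0^T\operatorname{tr}((S_\beta-S_\alpha)\Lambda)\,dt$. Choosing $\beta(t)$ to maximize the trace makes this derivative $-\eta(\alpha)$. Hence every minimizer has $\eta=0$.

Conversely, $\eta(\alpha)=0$ implies $j(\alpha)\le J^{\rm si}$ by Lemma A.2. The first claim of that lemma, applied at a minimizer, proves (7).

**Step 3 (Reduced input weights).** Replace every $S_q$ by $\kappa S_q$. Let $\alpha,y,\lambda,j$ belong to a minimizer for this modified system. Equation (A.1) is unchanged, so (A.2) holds for every policy of the original system, with the original $S_q$. By Step 2 and Lemma A.1, its last factor is at most
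$$j_x+\kappa\int_0^T\operatorname{tr}(S_\alpha\Lambda)\,dt=j.$$
Thus $j\le J$, which completes (i).

**Step 4 (Price one).** Return to a minimizer $\alpha$ for the original system, and put
$$\delta(t)=\mathbb E\max_q\lambda^\top(S_q-S_\alpha)\lambda .$$
The maximum is nonnegative, and the support of $\lambda(t)$ is the range of $\Lambda(t)$. Hence (8) is equivalent to $\delta=0$ almost everywhere. In that case (A.2) gives $j\le J$ for every policy.

Otherwise, choose a Lebesgue point $t\in(0,T)$ of $S_\alpha$ and all $S_q$ with $\delta(t)>0$. Take schedules $\sigma^\nu\to\alpha$. Follow $\sigma^\nu$ outside $[t,t+h)$. On that interval, use a mode maximizing $x^\top\Pi S_q\Pi x$ evaluated at time $t$. With $u=-R_q^{-1}B_q^\top\Pi x$ throughout, Itô's formula gives
$$J=j+\mathbb E\int_0^Tx^\top\Pi(S_\alpha-S_{q(s)})\Pi x\,ds .$$

The closed-loop drift matrices are uniformly bounded, so the functions $\Pi\,\mathbb E[xx^\top]\Pi$ form a relatively compact family in the uniform norm. The integral outside $[t,t+h)$ therefore tends to zero as $\nu\to\infty$.

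Inside the interval, $\mathbb E|x(s)-x(t)|^2=O(h)$ uniformly in $\nu$. Also, $x(t)$ is centred Gaussian with covariance tending to that of $y(t)$. Consequently
$$J^*\le j-h\delta(t)+o(h),$$
which is less than $j$ for small $h$. ∎

## Appendix B. Proof of Theorem 1(ii) and Corollary 2

**Step 1 (A common construction).** Let $v_1,\dots,v_m\in\mathbb R^p$ attain $\kappa=\kappa_p(\mathcal Q)$. Let $q(\zeta)$ be the first maximizer of $\sum_{\ell\in q}\langle v_\ell,\zeta\rangle^2$ in a fixed ordering of $\mathcal Q$, and set
$$\Phi(\zeta)=\sum_{\ell\in q(\zeta)}\langle v_\ell,\zeta\rangle v_\ell .$$
Then $\Phi(c\zeta)=c\Phi(\zeta)$ for real $c$, $|\Phi(\zeta)|\le|\zeta|$, and $\mathbb E\langle g,\Phi(g)\rangle=\kappa$.

Let $U(t)$ be an $n\times p$ matrix with orthonormal columns. Consider the system on $[0,1]$ with
$$A=D=P=0,\quad \bar P=I,\quad R^\ell=1,\quad B^\ell=\sqrt{nb}\,U(t)v_\ell,\quad x(0)=\xi\sim N(0,I_n).$$
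A schedule $\sigma$ has optimal cost $\operatorname{tr}(I+W)^{-1}$, where $W=\int_0^1S_\sigma dt$ has trace at most $nb$. Hence $J^{\rm si}\ge n/(1+b)$.

Now use the mode $q(U(t)^\top\xi)$, and apply
$$u_\ell=-\kappa^{-1}\sqrt{n/b}\,\langle v_\ell,U(t)^\top\xi\rangle$$
to each active actuator. The expected input cost is $n/(\kappa b)$. The terminal state is $\xi-(n/\kappa)\Xi$, where $\Xi=\int_0^1U\Phi(U^\top\xi)\,dt$. Therefore
$$\frac{J^{\rm si}}{J^*}\ge\frac1{(1+b)\big(\theta+1/(\kappa b)\big)},\qquad\theta=\frac n{\kappa^2}\,\mathbb E\Big|\Xi-\frac\kappa n\xi\Big|^2 .$$
Since $\theta$ does not depend on $b$, it suffices to make $\theta$ arbitrarily small and then let $b\to\infty$.

**Step 2 (Fixed dimension).** Take $p=n$, and let $O$ be a uniformly distributed orthogonal matrix. The map $\xi\mapsto\mathbb E_O[O\Phi(O^\top\xi)]$ is homogeneous and commutes with all orthogonal maps. It is therefore a multiple of the identity. Taking the expected inner product with $\xi$ shows that the multiple is $\kappa/n$.

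Let $U$ take $K$ independent copies of $O$ as its values on $K$ equal intervals. The mean of $\theta$ over these choices is at most $n^2/(\kappa^2K)$, so some deterministic choice satisfies this bound. The policy has fewer than $K$ switchings. Let $K\to\infty$.

**Step 3 (Time-invariant systems).** Take $p=m$. The matrix $\Theta=\mathbb E[\Phi(g)g^\top]$ has trace $\kappa$. Every real square matrix is orthogonally similar to one with constant diagonal. After rotating the $v_\ell$, we may thus assume $\Theta_{aa}=\kappa/p$ for all $a$.

Let $n=2pK$, and index the coordinate planes of $\mathbb R^n$ by $(a,k)$, with $a\le p$ and $k\le K$. Put $\omega_{ak}=2\pi\,4^{(a-1)K+k}$. Let column $a$ of $U(t)$ have entries
$$K^{-1/2}(\cos\omega_{ak}t,\ \sin\omega_{ak}t)$$
in each plane $(a,k)$, and zeros elsewhere. Then $U(t)=e^{-\Omega t}U(0)$ for a constant skew-symmetric $\Omega$. In the variable $e^{\Omega t}x$, the system is time-invariant and has the same cost. The policy switches finitely often, because its mode is determined by the signs of finitely many trigonometric polynomials.

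Orthogonality of the frequencies gives $\int_0^1U\Theta U^\top dt=(\kappa/n)I$. With $\Phi^\perp(\zeta)=\Phi(\zeta)-\Theta\zeta$ and $\zeta_t=U(t)^\top\xi$, it follows that
$$\Xi-\frac\kappa n\xi=\int_0^1U(t)\Phi^\perp(\zeta_t)\,dt .$$

The cross-covariance $U(t)^\top U(s)$ of $\zeta_t$ and $\zeta_s$ is diagonal, with entries
$$\gamma_a(t-s)=K^{-1}\sum_k\cos\omega_{ak}(t-s).$$
The function $\Phi^\perp$ is odd and orthogonal to linear functions, so its Hermite expansion contains only degrees three and higher. Under this diagonal correlation, distinct product Hermite polynomials are uncorrelated. The normalized polynomial with multi-index $(r_a)$ has correlation $\prod_a\gamma_a^{r_a}$ with its copy. Since $\mathbb E|\Phi^\perp(g)|^2\le p$,
$$\mathbb E\Big|\Xi-\frac\kappa n\xi\Big|^2=\iint\sum_a\gamma_a(t-s)\,\mathbb E\big[\Phi_a^\perp(\zeta_t)\Phi_a^\perp(\zeta_s)\big]\,ds\,dt\le p\sum_a\int_0^1\gamma_a^4\,dt .$$

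Four signed powers of $4$ sum to zero only if they cancel in pairs. Expanding the cosines into exponentials therefore gives
$$\int_0^1\gamma_a^4\,dt\le\frac{3(2K)^2}{(2K)^4}\le K^{-2}.$$
Thus $\theta\le2p^3/(\kappa^2K)\to0$, which proves (ii). This estimate uses only that $\Phi$ is odd, that $|\Phi(\zeta)|\le|\zeta|$, and that $\kappa=\operatorname{tr}\Theta>0$. It therefore also covers Example 4. ∎

**Proof of Corollary 2.** By Theorem 1 it suffices to evaluate $\kappa(\mathcal Q)$.

(a) Šidák's inequality [18] states that every centred Gaussian vector satisfies
$$\mathbb P(|Y_\ell|\le c\text{ for all }\ell)\ge\prod_\ell\mathbb P(|Y_\ell|\le c).$$
Hence orthonormal vectors maximize (3), giving $\mu_M$. Since $g_1^2-g_2^2$ has the law of $2g_1g_2$, we get $\mu_2=1+\mathbb E|g_1g_2|=1+2/\pi$. The asymptotic formula is the classical one for Gaussian maxima.

(b) Both maxima over $q$ in (3) split into sums over the controllers. Apply (a) to each term.

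(c) Write $\langle v_\ell,g\rangle^2=a_\ell Y_\ell^2$, with $a_\ell=|v_\ell|^2$ and $Y_\ell$ standard normal. Let $a$ be the $s$-th largest $a_\ell$, and put $z=z_{s/m}$. For $|q|=s$,
$$\sum_{\ell\in q}a_\ell Y_\ell^2\le a\Big(sz^2+\sum_{\ell=1}^m(Y_\ell^2-z^2)_+\Big)+\sum_{\ell=1}^m(a_\ell-a)_+Y_\ell^2 .$$
The right side has mean $sa\chi(s/m)+\sum_\ell(a_\ell-a)_+$. This is at most $\chi(s/m)$, because $\chi\ge1$ and $sa+\sum_\ell(a_\ell-a)_+\le1$.

For the limit, take orthogonal $v_\ell$ with $a_\ell=1/s$. Select up to $s$ indices with $|Y_\ell|>z_\rho$, and apply the law of large numbers and Fatou's lemma. ∎

## Appendix C. Proof of Theorem 3

The main step is a lower-tail estimate that holds for all inputs, linear or not.

**Lemma C.1.** *Fix a schedule with optimal cost $j$. For every input and every $c\ge0$,*
$$\mathbb E(c-\Gamma)_+\le\mathbb E(c-jg^2)_+ .$$

*Proof.* Let $f(z)=\min(z,c)$. For $r>0$ and $z\ge0$, put
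$$\varphi(r,z)=\mathbb Ef\big((\sqrt z+\sqrt r\,g)^2\big).$$
The Poisson representation of the noncentral chi-square law gives $\varphi=\mathbb E\,a_\nu$, where $\nu$ is Poisson with mean $z/(2r)$ and
$$a_k=\mathbb Ef\big(r(g_1^2+\dots+g_{2k+1}^2)\big).$$
The sequence $(a_k)$ is nondecreasing and concave, because $f$ is nondecreasing and concave and the increments are independent, identically distributed and nonnegative. Differentiating the Poisson series gives $\varphi_z\ge0$ and $\varphi_{zz}\le0$. The function $\varphi$ is smooth up to $z=0$, and the heat equation in $\sqrt z$ becomes
$$\varphi_r=\varphi_z+2z\varphi_{zz}.$$

Let $\Pi\succeq0$ solve the Riccati equations along the schedule, with $\Pi(t_k-)=\Psi^\top\Pi(t_k)\Psi+C$. Put $\varrho=\operatorname{tr}(D^\top\Pi D)$ and $j_0=\operatorname{tr}(\Pi(0)\Sigma)$, so that $j=j_0+\int_0^T\varrho\,dt$.

Let $Z_t$ be the running and switching cost accumulated by time $t$, plus $x^\top\Pi x$. The jump conditions make $Z$ continuous. Moreover $Z_T=\Gamma$, and
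$$dZ=\big(\varrho+\|u+R^{-1}B^\top\Pi x\|_R^2\big)dt+2x^\top\Pi D\,dw,\qquad |D^\top\Pi x|^2\le\varrho\,x^\top\Pi x\le\varrho Z .$$
Set $r(t)=\varepsilon+\int_t^T\varrho\,ds$. The drift of $\varphi(r(t),Z_t)$ is
$$\varphi_z\,\|u+R^{-1}B^\top\Pi x\|_R^2+2\varphi_{zz}\big(|D^\top\Pi x|^2-\varrho Z\big)\ge0 .$$
This process is bounded, so it is a submartingale.

In law, $Z_0$ is a convex combination of the variables $j_0g_i^2$. Concavity in $z$ now gives
$$\mathbb E\varphi(\varepsilon,\Gamma)\ge\mathbb E\varphi(r(0),Z_0)\ge\mathbb E\varphi(r(0),j_0g_1^2)=\mathbb Ef\big((j+\varepsilon)g^2\big).$$
Let $\varepsilon\to0$ and use $(c-z)_+=c-f(z)$. ∎

**Upper bound.** If some $j_\sigma=0$, then $J^{\rm si}=J^*=0$. Assume otherwise, and fix a policy $(q,u)$.

For each $\sigma\in\mathcal M$, run the system with the fixed schedule $\sigma$. Use the input $u(t)$ when $q(t)=\sigma(t)$, and zero otherwise. This input is admissible, and its realized cost $\Gamma^\sigma$ equals $\Gamma$ almost surely on $\{q(\cdot)=\sigma\}$. Therefore
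$$(c-\Gamma)_+\le\sum_\sigma(c-\Gamma^\sigma)_+ .$$
Put $a=\sum_\sigma j_\sigma^{-1/2}$. Lemma C.1 and the bound $(2\pi)^{-1/2}$ on the normal density give
$$\mathbb E\Gamma\ge c-\sum_\sigma\mathbb E(c-j_\sigma g^2)_+\ge c-\frac{4a\,c^{3/2}}{3\sqrt{2\pi}} .$$
The choice $c=\pi/(2a^2)$ proves (9). Since $a\le L/\sqrt{J^{\rm si}}$, the price is at most $6L^2/\pi$.

**Lower bound.** Take the oscillator of Example 1 with $B=0$ and $\Sigma=I$. Require it to stop on one of the dates $k\pi/L$, $1\le k\le L$, at cost $x_1^2$. Each date has expected cost $1$.

We have $x_1(t)=|x(0)|\cos(t-\vartheta)$, where $\vartheta$ is uniform and independent of $|x(0)|$. The best date is known at time zero. Hence
$$J^*=2\cdot\frac L\pi\int_{-\pi/(2L)}^{\pi/(2L)}\sin^2s\,ds=1-\frac L\pi\sin\frac\pi L\le\frac{\pi^2}{6L^2}.\qquad∎$$

## Appendix D. Proof of Theorem 4

**Step 1 (Solving the switching condition).** After substitution of $\bar A$ and $\bar G$, equations (11) are polynomial in $(\Pi_0,\Pi_1)$ and affine in $\alpha$. The closed-loop covariance equations are also affine in $\alpha$. By Assumption 4 and the argument of Appendix A, Step 1, the map $\alpha\mapsto(\Pi_k,\Lambda_k)$ is continuous from the weak* topology to the uniform norm. In particular, $\eta_k$ is continuous.

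Assign to $\alpha$ the set of pairs $\beta$ maximizing
$$\sum_{k=0,1}\int_0^T\operatorname{tr}(\mathbb S_{k,\beta_k}\Lambda_k)\,dt,$$
with $\Lambda_k$ computed at $\alpha$. This correspondence has nonempty convex values and a closed graph. Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point [19]. A fixed point satisfies (12).

By density and continuity, choose schedules $\sigma$ with $\eta_k(\sigma)\le\epsilon/2$ for $k=0,1$. From now on all matrices are evaluated at $\sigma$. Let $J^\infty$ be the cost of a policy in the extended system of class $k$. Lemma A.2 and Corollary 2(a) give
$$j_k\le\mu_MJ^\infty+\epsilon/2,\tag{D.1}$$
and $\mu_M$ may be replaced by $1$ for state-invariant policies. The lemma applies in the filtration of the whole population.

**Step 2 (Finite population).** Let $e=x^{(N)}-\bar x$, and let agent $i$ of class $k$ deviate to $(q,u)$. Averaging the minor agents' equations and using (11) gives
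$$de=(A_1+F_1-S_{1,\sigma_1}\Pi_{11})e\,dt+\frac1N\sum_{l=1}^ND_1\,dw_l+\frac1N\,\Delta\,dt .$$
Here $\Delta=0$ if $i=0$, and otherwise
$$\Delta=B_{1,q}u+S_{1,\sigma_1}[\Pi_{11},\Pi_{12},\Pi_{13}]z_i .$$
Also $\mathbb E|e(0)|^2=O(1/N)$.

The process $z_i$ satisfies its extended dynamics with the additional drift $(F_0e,0)$ if $i=0$, or $(F_1e,F_0e,0)$ otherwise. Let $z^\infty$ solve the extended dynamics without this drift, using the same initial state, noises and processes $(q,u)$.

Write $\|u\|^2=\mathbb E\int_0^T|u|^2dt$, and let $K$ denote constants independent of $N$ and of the deviation. Gronwall's inequality, applied first to $(z_i,e)$ and $z^\infty$, then to $e$, and then to $z_i-z^\infty$, yields
$$\sup_t\mathbb E\big(|z_i|^2+|z^\infty|^2\big)\le K(1+\|u\|^2),\qquad 
\sup_t\mathbb E\big(|e|^2+|z_i-z^\infty|^2\big)\le\frac KN(1+\|u\|^2).$$
The input costs in $J_i^N$ and $J^\infty$ coincide, and $\|u\|^2\le KJ_i^N$. By the Cauchy–Schwarz inequality,
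$$|J_i^N-J^\infty|\le KN^{-1/2}(1+J_i^N).\tag{D.2}$$
If nobody deviates, the same comparison with the closed-loop extended system gives
$$|J_i^{N,\circ}-j_k|\le KN^{-1/2}.\tag{D.3}$$

A deviation with $J_i^N>J_i^{N,\circ}$ satisfies (a) and (b) trivially. Every other deviation has $J_i^N\le K$, so (D.1)–(D.3) give
$$J_i^{N,\circ}\le\mu_MJ_i^N+\epsilon/2+KN^{-1/2}.$$
For state-invariant deviations the same holds with $1$ in place of $\mu_M$. Taking $N$ large proves (a) and (b).

**Step 3 (Sharpness).** Given $\mu<\mu_M$, Theorem 1(ii) and Corollary 2(a) provide an $M$-mode system with $J^{\rm si}>\mu J^*$. Give every agent a copy of it, and set all couplings to zero. Assumptions 3 and 4 hold. Under any state-invariant profile each agent pays at least $J^{\rm si}$, and it can approach $J^*$ by deviating. Hence (b) fails with the constant $\mu$ whenever $\epsilon<J^{\rm si}-\mu J^*$. ∎
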